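# The Complexity of Sparse Signal Recovery in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of finding the support of a signal that occupies $s$ out of $n$ subspaces of arbitrary dimension, when its sparse representation is known to be unique. The sampling operator is assumed to be well conditioned on each subspace. Algorithms may apply the operator and its adjoint, solve weighted least-squares problems, and read inner products, all with finite word length. We show that the worst-case cost has two sharp transitions in terms of the Hilbert space coherence $\mu_{\mathscr H}$. If $s\mu_{\mathscr H}\le\rho$ for a fixed $\rho$, the cost is polynomial in $n$ for $\rho\le1/2$, it is $n^{\Theta(\log n)}$ for $1/2<\rho<1$, and it is $2^{\Theta(n)}$ for $\rho>1$. These statements hold up to factors polynomial in the logarithms of the restricted condition number and the dynamic range. The lower bounds cover randomized algorithms and use no complexity-theoretic assumption. In this model, they settle the question of Pope and Bölcskei of whether the continuous-to-finite reduction of blind multi-band sampling extends to general Hilbert spaces.

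## I. Introduction

Coherence-based recovery guarantees are available for sparse vectors [1], [2], block-sparse vectors [3], and several classes of analog signals. Pope and Bölcskei [4] brought these guarantees into one framework. They state that a signal occupying $s$ out of $n$ subspaces, possibly infinite-dimensional, is recovered by Hilbert space versions of basis pursuit and orthogonal matching pursuit (OMP) if

$$s<\tfrac12\left(1+\mu_{\mathscr H}^{-1}\right).\tag{1}$$

Uniqueness holds in a range that can be much larger, namely for $s$ below half the spark. For multi-band signals, the algorithms SBR2 and SBR4 of Mishali and Eldar [5] exploit this range through a continuous-to-finite reduction, which determines the support from a small matrix of inner products. The extension of these algorithms to general sampling operators is posed as an open problem in [4, Sec. IV].

We determine the cost of such a reduction in terms of the coherence. Suppose that uniqueness is guaranteed, that the sampling operator is well conditioned on each subspace, and that it is accessed through finite-precision Hilbert space operations. Up to factors accounting for numerical precision, we show that:

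1. the cost is polynomial for $s\mu_{\mathscr H}\le1/2$, which is (1) up to an additive $1/2$ in $s$;
2. it is $n^{\Theta(\log n)}$ when this limit is multiplied by any fixed factor strictly between one and two;
3. it is $2^{\Theta(n)}$ for any fixed factor above two, even for polynomially conditioned operators.

The threshold (1) is known to be sharp because uniqueness can fail beyond it [6]. Our result shows that it is also the limit of polynomial cost when uniqueness does not fail. We further show that operators with a fixed restricted condition number $\kappa$ admit a reduction of polynomial cost, whatever their coherence, and that an exponential dependence on $\kappa$ is unavoidable.

The upper bound in the intermediate range comes from a greedy algorithm that occasionally guesses $O(\log n)$ elements of the support. The matching lower bound starts from equiangular lines with quasi-polynomially many sparse representations of one vector. We lift these lines to subspaces so that exactly one representation survives, and finding it solves the set disjointness problem. The proofs of the theorems are in the appendices.

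*Notation.* We write $[n]=\{1,\dots,n\}$. The all-ones vector and matrix are $\mathbf 1$ and $\mathbf J$, and $\mathbf 1_T$ is the indicator vector of $T$. For an operator $\varphi$, the adjoint is $\varphi^H$ and the pseudo-inverse is $\varphi^\dagger$. The infimum and supremum of $\|\varphi x\|$ over unit vectors are $\omega_{\min}(\varphi)$ and $\omega_{\max}(\varphi)$. Constants in asymptotic notation may depend on the fixed parameter $\rho$, but never on the dimensions of the subspaces.

## II. Signal and Sampling Model

Let $\mathscr H=\bigoplus_{i=1}^n\mathscr H^{(i)}$, $n\ge2$, be an orthogonal sum of complex Hilbert spaces, called *blocks*, and let $\mathscr G$ be a Hilbert space. We write $x^{(i)}=\Pi_ix$ for the projection of $x$ onto block $i$, and $x^{(T)}=\Pi_Tx$ for its projection onto the blocks in $T$. The support of $x$ is $\{i:x^{(i)}\ne0\}$, and $x$ is *$s$-sparse* if its support has at most $s$ elements. We set $\|x\|_\infty=\max_i\|x^{(i)}\|$.

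A *sampling operator* is a bounded linear map $\Phi:\mathscr H\to\mathscr G$ whose restrictions $\varphi_i$ to the blocks satisfy $\omega_{\min}(\varphi_i)>0$. We observe $z=\Phi v$ for an $s$-sparse $v$ and want to find the support of $v$. Once the support is known, reconstruction is a least-squares problem.

## III. Definitions of Coherence and Cost

**Definition 1 (Hilbert space coherence [4]).**
$$\mu_{\mathscr H}=\max_{i\ne j}\frac{\omega_{\max}(\varphi_i^H\varphi_j)}{\omega_{\min}^2(\varphi_i)}.$$

Finite precision calls for a quantitative form of uniqueness.

**Definition 2 (Instance).** An *instance* with parameters $(n,s,\sigma,\kappa,R)$, where $1\le s\le n$ and $\sigma>0$, is a pair $(\Phi,z)$ such that

- (a) $1/2\le\omega_{\min}(\varphi_i)\le\omega_{\max}(\varphi_i)\le2$ for all $i$;
- (b) $\sigma\|x\|\le\|\Phi x\|\le\kappa\sigma\|x\|$ for all $2s$-sparse $x$;
- (c) $z=\Phi v$ for an $s$-sparse $v$ whose non-zero blocks have norms in $[1,R]$.

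By (b), the spark of $\Phi$ exceeds $2s$, so $v$ is the unique sparsest solution of $\Phi v=z$. Conditions (a) and (b) give $\sigma\ge1/(2\kappa)$ and $\|\Phi\|\le2\sqrt n$. We measure the precision required by an instance through
$$\beta=\log_2(n\kappa R).$$

**Definition 3 (Algorithm and cost).** An algorithm with word length $B\ge\log_2n$ is given the parameters and a register containing $z$. It may apply the following operations to the vectors in its registers:

1. form a linear combination of two vectors, or apply a projection $\Pi_i$;
2. apply $\Phi$ or $\Phi^H$;
3. apply $(\Phi^H\Phi+W)^{-1}$, where $W=\sum_iw_i\Pi_i$ and $2^{-B}\le w_i\le2^B$;
4. read the inner product of two vectors.

Each result carries an arbitrary error of norm at most $2^{-B}$. A run fails if a coefficient or a stored vector exceeds $2^B$ in norm. Between operations, the algorithm may toss coins and perform unlimited computation on the numbers it has read.

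The algorithm *solves* a class of instances if it outputs the support of $v$ with probability at least $2/3$, for every instance and every adaptive choice of the errors. Its *cost* is $B$ times the maximum number of operations.

Operation 3 solves a weighted least-squares problem in one step, regardless of conditioning. The model thus contains the steps of Hilbert space OMP, of block thresholding methods, and of reweighted least-squares and proximal methods for basis pursuit.

## IV. Recovery Thresholds

We start with the main result.

**Theorem 1 (Coherence thresholds).** *Fix $\rho>0$ and consider the instances with $s\mu_{\mathscr H}\le\rho$. The upper bounds below hold for all parameters and are attained by deterministic algorithms. The lower bounds hold for every sufficiently large $n$ and suitable $s$ and $\sigma$.*

1. *If $\rho\le1/2$, cost $(n\beta)^{O(1)}$ suffices.*
2. *If $1/2<\rho<1$, cost $n^{O(\log n)}\beta^{O(1)}$ suffices. Cost $n^{\Omega(\log n)}$ is necessary already for $R=1$ and $\kappa=n^{O(\log n)}$, that is, for $\beta=O(\log^2n)$.*
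3. *If $\rho>1$, cost $2^n(n\beta)^{O(1)}$ suffices. Cost $2^{\Omega(n)}$ is necessary already for $\kappa,R=n^{O(1)}$.*

We next describe the algorithm for $\rho<1$. Define $E:\mathscr H\to\mathscr H$ and $\tilde v\in\mathscr H$ blockwise by
$$E_{ii}=0,\qquad E_{ij}=(\varphi_i^H\varphi_i)^{-1}\varphi_i^H\varphi_j\quad(i\ne j),\qquad \tilde v^{(i)}=(\varphi_i^H\varphi_i)^{-1}\varphi_i^Hz.$$
Then $\|E_{ij}\|\le\mu_{\mathscr H}$ and $\tilde v=v+Ev$. For weights $m_j\ge0$ with $\sum_jm_j\le s$, put $M=\sum_jm_j\Pi_j$ and
$$x(m)=(I+EM)^{-1}\tilde v.$$
The inverse exists because $EM$ has norm at most $\rho$ with respect to $\|\cdot\|_\infty$.

Set $\delta=1-\rho$ and $t=\lceil2^{13}\delta^{-4}\ln(2n)\rceil$. A *run* guesses the support size $s'\le s$, starts from $T=\emptyset$, and enlarges $T$ until $|T|\ge s'$. It uses two kinds of steps:

- *Light step.* Add the index of the largest block of $x(\mathbf 1_T)$ outside $T$.
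- *Heavy step.* Guess $j_1,\dots,j_t\in[n]$ and set $m=\mathbf 1_T+\frac{s'-|T|}{t}\sum_{l=1}^t\mathbf 1_{\{j_l\}}$. Add the indices of the $\lceil\delta s/8\rceil$ largest blocks of $x(m)$ outside $T$.

The algorithm performs all runs with at most $8/\delta$ heavy steps and tests the resulting sets of size at most $s$. Uniqueness is needed only for this last test, which leads to the following result.

**Theorem 2 (List recovery).** *Fix $1/2<\rho<1$. For every sampling operator with $s\mu_{\mathscr H}\le\rho$ and every $z$, the equation $\Phi v=z$ has at most $n^{O(\log n)}$ $s$-sparse solutions. In exact arithmetic, the runs above produce all their supports. Conversely, for every sufficiently large $n$, there are examples with one-dimensional blocks, $s\mu_{\mathscr H}\le\rho$, and $n^{\Omega(\log n)}$ such solutions.*

We finally drop the coherence assumption.

**Theorem 3 (Dependence on the condition number).** *For $\kappa\ge2$, all instances can be solved deterministically at cost $n^{O(\kappa\log\kappa)}\beta^{O(1)}$. If $\min\{n,\kappa\}$ is sufficiently large, cost $2^{\Omega(\min\{n,\kappa\})}$ is necessary for suitable $s$, $\sigma$, and $R\le n$.*

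In Theorem 1, the computation performed between operations obeys the same upper bounds as the cost. In Theorem 3, this computation includes a search over supports in a finite problem.

## V. Discussion of Recovery Thresholds

### A. Sparse signal recovery

For one-dimensional blocks with unit-norm columns, $\mu_{\mathscr H}$ is the usual coherence. Theorem 2 then says that the largest possible number of sparse representations jumps from one to $n^{\Theta(\log n)}$ when (1) is exceeded by a small fixed factor. The following dictionary exhibits this jump.

**Lemma 1.** *Let $q\ge3$ be prime, let $r\ge2$, and set*
$$p=q^{r-1},\qquad s=\frac{q^r-1}{q-1},\qquad n=\frac{q^{2r}-1}{q-1},\qquad N=q^{r(r+1)/2}.$$
*There are an $n\times n$ matrix $\mathbf A$ with unit-norm columns and coherence $\mu_0=1/(2p-1)$, a vector $u$ with $1/2\le\|u\|\le1$, and distinct $s$-element sets $S_1,\dots,S_N\subset[n]$ with the following properties, where $\psi_a=\mathbf 1_{S_a}/\sqrt s$.*

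1. *$\mathbf A\psi_a=u$ for all $a$, and $\|\mathbf Ay\|\ge\|y\|/2$ whenever $y$ is supported on some $S_a$.*
2. *A set of at most $2s$ indices contains at most $8$ of the sets $S_a$.*
3. *For $k=2r+2$, the matrix $\mathbf V$ with columns $\psi_a^{\otimes k}$ satisfies $1/2\le\omega_{\min}(\mathbf V)\le\omega_{\max}(\mathbf V)\le2$.*

*Proof.* Identify $[n]$ with the one-dimensional subspaces of $\mathbb F_q^r\times\mathbb F_q^r$, equipped with the symplectic form $\xi\cdot\eta'-\eta\cdot\xi'$. Let $P_{ij}=1$ if $i$ and $j$ are orthogonal, and $P_{ij}=0$ otherwise. In particular, $P_{ii}=1$.

A hyperplane contains $h=(q^{2r-1}-1)/(q-1)<n/2$ of these subspaces, and two distinct hyperplanes share $h-p^2$ of them. Hence $\mathbf P\mathbf 1=h\mathbf 1$ and $\mathbf P^2=p^2\mathbf I+(h-p^2)\mathbf J$. The eigenvalues of $\mathbf P$ on $\mathbf 1^\perp$ are therefore $\pm p$, and
$$\mathbf G=\frac{2p\mathbf I-2\mathbf P+\mathbf J}{2p-1}$$
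is positive semidefinite. It has unit diagonal and off-diagonal entries $\pm\mu_0$. Set $\mathbf A=\mathbf G^{1/2}$.

Enumerate the symmetric $r\times r$ matrices over $\mathbb F_q$ as $\Sigma_1,\dots,\Sigma_N$. Let $S_a$ consist of the one-dimensional subspaces of the graph $\{(\xi,\Sigma_a\xi)\}$. This graph equals its own orthogonal complement. An element of $S_a$ is thus orthogonal to all $s$ elements of $S_a$, and any other element is orthogonal to exactly $s-p$ of them. It follows that
$$\mathbf P\mathbf 1_{S_a}=p\mathbf 1_{S_a}+(s-p)\mathbf 1,\qquad \mathbf G\mathbf 1_{S_a}=\frac{2p-s}{2p-1}\,\mathbf 1.$$
Consequently, $u=\mathbf A\psi_a$ does not depend on $a$. Since $s<3p/2$, we have $\|u\|^2=(2p-s)/(2p-1)\in(1/4,1]$. The restriction of $\mathbf G$ to $S_a$ is $(2p\mathbf I-\mathbf J)/(2p-1)$, whose least eigenvalue is this same number. This proves the first property.

For $|T|\le2s$, the nullity of the principal submatrix $\mathbf G_T$ is at most $\|\mathbf G_T-\mathbf I\|_F^2\le(2s\mu_0)^2<4$. The vectors $\mathbf 1_{S_a}$ with $S_a\subset T$ lie in one translate of its kernel. An affine space of dimension at most $3$ projects injectively onto at most three coordinates, so it contains at most $8$ zero-one vectors. This proves the second property.

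If $\Sigma_a-\Sigma_b$ has rank $j$, then $\langle\psi_a,\psi_b\rangle\le q^{-j}$. There are at most $q^{2rj}$ matrices of rank $j$. Each off-diagonal row sum of $\mathbf V^H\mathbf V$ is therefore at most $\sum_{j\ge1}q^{(2r-k)j}\le1/8$. Geršgorin's theorem gives the third property. ∎

For fixed $q$ and $r\to\infty$, we have
$$s\mu_0\to\frac{q}{2(q-1)},\qquad N=n^{\Theta(\log n)}.\tag{2}$$
A large $q$ places the limit below any given $\rho>1/2$.

### B. Block-sparsity

Efficient block-sparse recovery is known under a coherence condition [3] and for small block restricted isometry constants [7]. Theorem 3 gives a reduction of polynomial cost for every fixed restricted condition number.

All our hard instances are finite-dimensional, so the lower bounds also apply to block-sparse vectors. Their blocks have dimension superpolynomial in $n$. The bounds therefore concern algorithms whose cost is independent of the block dimension. They are not superpolynomial in the size of an explicitly given matrix.

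### C. Multi-band signals

For multi-coset sampling [8], [5], the measurement is a function $z(f)\in\mathbb C^m$, and $\varphi_i$ multiplies a scalar function by a fixed vector $\lambda_i$. SBR4 finds the support by solving a finite sparse recovery problem built from $\mathbf Q=\int z(f)z(f)^H\,df$. Observe that
$$\langle\varphi_i\varphi_i^Hz,\varphi_j\varphi_j^Hz\rangle=(\lambda_j^H\lambda_i)\,\lambda_i^H\mathbf Q\lambda_j.$$
Suppose that the $\lambda_i$ span $\mathbb C^m$ and no two are orthogonal, as is the case for $m$ consecutive cosets with $\gcd(m,n)=1$. Then $O(n^2)$ operations of Definition 3 determine $\mathbf Q$. Theorem 1 rules out a reduction of comparable cost for general sampling operators.

SBR2 also restricts $z$ to frequency subintervals. The counterpart in our finite-dimensional instances is projection onto a subset of the coordinates. The lower bounds remain valid if such projections are allowed (see Appendix C).

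### D. Relation to further results

Reductions to finite problems are known for shift-invariant dictionaries with a suitable factorization [9] and for operator identification [10]. Both rest on a fixed finite matrix. Sparse approximation is NP-hard [11], and conditional hardness results involving the coherence appear in [12]. List sizes beyond the uniqueness threshold were studied in [13].

Our cost model is in the spirit of oracle complexity [14]. Communication complexity has been used for matrix-vector query bounds in [15]. The heavy step uses Maurey's empirical method [16], whose use in quasi-polynomial algorithms is developed in [17]. The graph in Lemma 1 is the classical symplectic graph [18], and a connection between Lagrangian subspaces and simplices in equiangular frames appears in [19].

Two cases remain open. Theorem 1 does not cover $\rho=1$. It also does not decide whether the cost for $1/2<\rho<1$ stays superpolynomial when $\kappa$ is restricted to be polynomial in $n$.

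## Appendix A: Upper Bounds in Theorem 1 and Proof of Theorem 2

Let $\rho<1$, set $\mu=\rho/s$, and let $v$ be an $s$-sparse solution with support $S$. From $\tilde v=v+Ev$ we obtain
$$x(m)-v=(I+EM)^{-1}E(I-M)v,\qquad \|x(m)-v\|_\infty\le\frac{\|E(I-M)v\|_\infty}{1-\mu\sum_jm_j}.\tag{3}$$
Suppose that a run with $s'=|S|$ has reached $T\subsetneq S$. Put $U=S\setminus T$ and $\lambda=\max_{j\in U}\|v^{(j)}\|$. We show that some step adds only elements of $S$.

*The case $\rho\le1/2$.* We may take $\rho=1/2$. If $T=\emptyset$, the error in $x(\mathbf 1_T)=\tilde v$ is at most $(1/2-\mu)\lambda$ on the blocks in $S$ and at most $\lambda/2$ elsewhere. If $T\ne\emptyset$, then (3) bounds the error by
$$\lambda\,\frac{1/2-\mu|T|}{1-\mu|T|}\le\frac{(1-\mu)\lambda}{2}.$$
In both cases, some block of $x(\mathbf 1_T)$ in $U$ exceeds every block outside $S$ in norm by at least $\mu\lambda$. Light steps alone therefore find $S$, and $s+1$ runs suffice.

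*The case $1/2<\rho<1$.* Suppose first that $\mu\sum_{j\in U}\|v^{(j)}\|\le\delta\lambda/4$. Then (3) gives $\|x(\mathbf 1_T)-v\|_\infty\le\lambda/4$, and a light step succeeds with margin $\lambda/2$.

Suppose now that $\mu\sum_{j\in U}\|v^{(j)}\|>\delta\lambda/4$. Blocks of norm below $\delta\lambda/8$ contribute at most $\delta\lambda/8$ to the left-hand side, and every other block contributes at most $\lambda/s$. Hence at least $\lceil\delta s/8\rceil$ blocks in $U$ have norm at least $\delta\lambda/8$.

Draw $j_1,\dots,j_t$ independently and uniformly from $U$. For the resulting weights $m$, block $i$ of $E(I-M)v$ equals
$$\mathbb EY_1-\frac1t\sum_{l=1}^tY_l,\qquad Y_l=|U|\,E_{ij_l}v^{(j_l)},\qquad \|Y_l\|\le\lambda.$$
By the variance identity in Hilbert space, its expected norm is at most $\lambda/\sqrt t\le\delta^2\lambda/64$. Changing one sample changes the norm by at most $2\lambda/t$. By the bounded differences inequality [20], the norm exceeds its mean by $\tau\lambda$ with probability at most $e^{-t\tau^2/2}$. For $\tau=\delta^2/64$, this probability is at most $1/(2n)$.

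A union bound over $i$ shows that some choice of indices has $\|E(I-M)v\|_\infty\le\delta^2\lambda/32$. By (3), $\|x(m)-v\|_\infty\le\delta\lambda/32$. Thus at least $\lceil\delta s/8\rceil$ blocks of $x(m)$ in $U$ have norm at least $3\delta\lambda/32$, while every block outside $S$ has norm at most $\delta\lambda/32$. The heavy step succeeds with margin $\delta\lambda/16$.

It follows that some run ends at $S$, and it has at most $8/\delta$ heavy steps. A run is specified by $s'$ and, for each heavy step, the current value of $|T|$ and $t$ indices. The number of runs is therefore at most
$$(n+1)^{1+8(t+1)/\delta}=n^{O(\log n)}.$$
By (3), $v=x(\mathbf 1_S)$, so the support determines the solution. This proves the first part of Theorem 2.

The converse in Theorem 2 follows from Lemma 1 and (2). Here and in the later constructions, intermediate values of $n$ are reached by adding unit-norm columns orthogonal to all others.

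*The final test.* Consider an instance and a set $T$ with $|T|\le s$, and put $y=\Pi_Tx(\mathbf 1_T)$. If $T\supset S$, then $y=v$ by (3). If $T\not\supset S$, every $y$ supported on $T$ satisfies
$$\|z-\Phi y\|\ge\sigma\|v-y\|\ge\frac1{2\kappa}.\tag{4}$$
Hence $S$ is the smallest listed set with residual below $1/(4\kappa)$.

*Precision.* The inverses of $\varphi_i^H\varphi_i$ and $I+EM$ are given by Neumann series with ratios at most $15/16$ and $\rho$. With $O(\beta)$ terms and $B=O(\beta)$, all quantities are obtained to within $2^{-C\beta}$, for any prescribed constant $C$. Since $\lambda\ge1$, this is smaller than all the margins above. Each run and each test thus costs $(n\beta)^{O(1)}$.

*The case $\rho>1$.* For every $T$ with $|T|\le s$, use operation 3 to minimize $\|z-\Phi x\|^2+\sum_iw_i\|x^{(i)}\|^2$, with $w_i=2^{-C\beta}$ on $T$ and $w_i=2^{C\beta}$ elsewhere. If $T\supset S$, the minimum is at most $2^{-C\beta}nR^2$. For a large constant $C$, the vector $x^{(T)}$ then has residual below $1/(8\kappa)$. Otherwise (4) applies. Word length $O(\beta)$ again suffices. ∎

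## Appendix B: Upper Bound in Theorem 3

Let $k=\lceil\kappa\ln(8\kappa)\rceil$. The rescaled Chebyshev polynomial $F$ of degree $k$ with $F(0)=1$ satisfies
$$|F|\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\le\frac1{4\kappa}\quad\text{on }[\sigma^2,\kappa^2\sigma^2].$$
Write $F(\theta)=1-\theta H(\theta)$, $\Gamma=\Phi^H\Phi$, and $\Gamma_T=\Pi_T\Gamma\Pi_T$. Given an estimate $x$, define for each $s$-element set $T$
$$y_T=x^{(T)}+H(\Gamma_T)\,\Pi_T\Phi^H\big(z-\Phi x^{(T)}\big).$$
If $T\supset S$, then $v-y_T=F(\Gamma_T)(v-x^{(T)})$, so $\|v-y_T\|\le\|v-x\|/(4\kappa)$. Let $y$ be the $y_T$ with the smallest residual $\|z-\Phi y_T\|$. Condition (b) gives $\|v-y\|\le\|v-x\|/4$.

Every $y_T$ is a linear combination, with known coefficients, of the vectors $x^{(i)}$ and
$$\Pi_{i_1}\Gamma\,\Pi_{i_2}\cdots\Gamma\,\Pi_{i_j}g,\qquad j\le k,\quad g\in\{\Phi^Hz,\Gamma x^{(1)},\dots,\Gamma x^{(n)}\}.$$
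There are $n^{O(k)}$ such vectors. The Gram matrix of $z$ and their images under $\Phi$ determines all the residuals. Hence $y$ is found with $n^{O(k)}$ operations.

The roots of $F$ are at least $\sigma^2$, so its coefficients are at most $(1+4\kappa^2)^k$ in modulus. Errors within one round are therefore amplified by at most $2^{O(k\beta)}$. With $B=O(k\beta)$, we obtain $\|v-y\|\le\|v-x\|/4+1/16$. Starting from $x=0$, after $O(\beta)$ rounds we have $\|v-x\|\le1/4$. The blocks of $x$ with norm above $1/2$ then form $S$. ∎

## Appendix C: Reduction from Set Disjointness

We use the following theorem [21], [22]. Alice holds $X\subset[N]$, Bob holds $Y\subset[N]$, and it is promised that $|X\cap Y|\le1$. Every public-coin protocol that decides whether $X\cap Y$ is empty, with error probability at most $1/3$, exchanges $\Omega(N)$ bits.

**Lemma 2.** *Consider operators indexed by $X,Y\subset[N]$ of the form*
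$$\Phi(x,x')=\big(\Phi_Xx,\ \Phi'_Yx',\ C_Xx+C'_Yx'\big),$$
*where the last component lies in $\mathbb C^D$, and block $i$ consists of block $i$ of $x$ and block $i$ of $x'$. Let the spaces, the parameters, the vector $z$, and sets $S_1,\dots,S_N$ be independent of $X$ and $Y$, with no set repeated more than $O(1)$ times. Assume that $(\Phi,z)$ is an instance with support $S_a$ whenever $X\cap Y=\{a\}$. Then, for large $N$, every algorithm solving these instances has cost $\Omega\big(N/(D^2\log(2D))\big)$.*

*Proof.* The players simulate the algorithm using public coins. Alice stores the $x$-part of each vector in $\mathscr H$ and the first and third components of each vector in $\mathscr G$. Bob stores the rest.

Operation 1 needs no communication, and neither do coordinate projections. For operation 2, one player sends a vector in $\mathbb C^D$. For operation 4, the players exchange their rounded partial inner products, so both read the same number.

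For operation 3, put $C=[C_X\ \ C'_Y]$ and $Z=(\Phi_X^H\Phi_X\oplus\Phi_Y'^H\Phi'_Y)+W$. Then
$$(\Phi^H\Phi+W)^{-1}g=Z^{-1}g-Z^{-1}C^H(I+CZ^{-1}C^H)^{-1}CZ^{-1}g.$$
The operator $Z^{-1}$ acts on the two players' parts separately. The matrix $CZ^{-1}C^H$ and the vector $CZ^{-1}g$ are each a sum of one term known to Alice and one known to Bob. After exchanging these terms, each player can evaluate their part of the result.

All quantities involved have norm $2^{O(B)}$, and $I+CZ^{-1}C^H\succeq I$. Sending each entry with $O(B+\log(2D))$ bits therefore keeps the error of every operation below $2^{-B}$.

The players stop and report an empty intersection if a stored part overflows or the cost bound is exceeded. If the algorithm outputs a set $S$, they exchange their membership bits for the $O(1)$ indices $a$ with $S_a=S$. This protocol never reports a false intersection, and it finds a true one with probability at least $2/3$. It uses $O(\mathrm{cost}\cdot D^2\log(2D)+1)$ bits, which proves the claim. ∎

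## Appendix D: Lower Bound for $1/2<\rho<1$

Fix a prime $q\ge3$ with $q/(2(q-1))<\rho$. Take the objects of Lemma 1 for large $r$, and set $\varepsilon=s^{-2}$.

*Construction.* Alice's variables are $x_j\in(\mathbb C^n)^{\otimes j}$ for $j\in[k]$, and $y_a\in\mathbb C^{S_a}$ for $a\in[N]$. Block $i$ consists of the entries of the $x_j$ whose last index is $i$, together with entry $i$ of each $y_a$ with $i\in S_a$. Write $\alpha=\mathbf V^\dagger x_k\in\mathbb C^N$. Her private outputs are
$$\begin{aligned}
o_1&=\mathbf Ax_1,\\
o_j&=(\mathbf I\otimes\mathbf A)x_j-\varepsilon\,x_{j-1}\otimes u,&&2\le j\le k,\\
o_\perp&=\varepsilon(\mathbf I-\mathbf V\mathbf V^\dagger)x_k,\\
\hat o_a&=\mathbf Ay_a-\varepsilon\alpha_au,&&a\in[N].
\end{aligned}$$
Bob has an identical copy, whose quantities we mark with primes.

For $l\in[3N]$, let
$$\gamma(l)=\frac{1}{4\sqrt N}\,(1,\theta,\dots,\theta^{15}),\qquad\theta=\frac l{3N}.$$
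By the Vandermonde determinant formula, any $16$ or fewer of these vectors form a matrix with least singular value at least $N^{-O(1)}$. Set $\gamma_a^X=\gamma(3a)$ if $a\in X$, and $\gamma_a^X=\gamma(3a-1)$ otherwise. Set $\gamma_a^Y=\gamma(3a)$ if $a\in Y$, and $\gamma_a^Y=\gamma(3a-2)$ otherwise. The shared output is
$$\varepsilon\sum_{a=1}^N\big(\alpha_a\gamma_a^X-\alpha'_a\gamma_a^Y\big)\in\mathbb C^{16}.\tag{5}$$
Let $z$ have $o_1=o_1'=u$ and all other components zero. Assume from now on that $X\cap Y=\{a_*\}$.

*Coherence.* Without the terms containing $\varepsilon$, every $\varphi_i$ is an isometry and $\|\varphi_i^H\varphi_j\|\le\mu_0$ for $i\ne j$. Those terms together have operator norm $O(\varepsilon)$, because $\|u\|\le1$, $\|\mathbf V^\dagger\|\le2$, and $\|\gamma(l)\|\le N^{-1/2}$. Hence $\mu_{\mathscr H}\le\mu_0+O(s^{-2})$. For large $r$, condition (a) holds and, by (2), $s\mu_{\mathscr H}\le\rho$.

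*The solution.* Let $v_*$ be given by
$$x_j=\varepsilon^{j-1}\psi_{a_*}^{\otimes j},\qquad y_{a_*}=\varepsilon^k\psi_{a_*},\qquad y_a=0\quad(a\ne a_*).$$
It has $\alpha=\varepsilon^{k-1}\mathbf 1_{\{a_*\}}$ and $o_1=u$, and its other private outputs vanish. Since $\gamma_{a_*}^X=\gamma_{a_*}^Y$, we get $\Phi(v_*,v_*)=z$.

The support of this solution is $S_{a_*}$. Its non-zero blocks all have the same norm, which does not depend on $a_*$. Rescaling $z$ gives (c) with $R=1$.

*Condition (b).* Let $(x,x')$ be supported on $T$, with $|T|\le2s$ and $\|\Phi(x,x')\|\le1$. Call a quantity *bounded* if its norm is at most $n^{O(\log n)}$, uniformly in $X$, $Y$, and $T$. We show that $x$ and $x'$ are bounded.

If $S_a\not\subset T$, the vector $y_a-\varepsilon\alpha_a\psi_a$ has an entry of modulus $\varepsilon|\alpha_a|/\sqrt s$. Its image under $\mathbf A$ is $\hat o_a$. The first property in Lemma 1 therefore gives
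$$\sum_{a:\,S_a\not\subset T}|\alpha_a|^2\le4s/\varepsilon^2,$$
and the same holds for $\alpha'$.

The sum in (5) over the indices with $S_a\subset T$ is then bounded too. By the second property in Lemma 1, it involves at most $16$ vectors $\gamma(l)$. These are distinct, except that $\gamma_{a_*}^X=\gamma_{a_*}^Y$. Hence $(\alpha_a)_{a\ne a_*}$ and $(\alpha'_a)_{a\ne a_*}$ are bounded.

Now put $\bar x=x-\varepsilon^{1-k}\alpha_{a_*}v_*$. Its coefficient vector $\bar\alpha$ is bounded, and its private outputs agree with those of $x$ except for $o_1$. Thus $\bar x_k=\mathbf V\bar\alpha+o_\perp/\varepsilon$ is bounded. We also have
$$\|\bar x_{j-1}\|\le\frac2\varepsilon\big(1+\sqrt n\,\|\bar x_j\|\big),\qquad\|\bar y_a\|\le2\big(\|\hat o_a\|+\varepsilon|\bar\alpha_a|\big).$$
Since $k=O(\log n)$, it follows that $\bar x$ is bounded.

Finally, $o_1=\mathbf A\bar x_1+\varepsilon^{1-k}\alpha_{a_*}u$ shows that $\varepsilon^{1-k}\alpha_{a_*}$ is bounded. Hence $x$ is bounded, and the same argument applies to $x'$. Together with $\|\Phi\|\le2\sqrt n$, this gives (b) with $\kappa=n^{O(\log n)}$.

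Lemma 2 with $D=16$ now yields cost $\Omega(N)=n^{\Omega(\log n)}$. ∎

## Appendix E: Lower Bounds in Theorem 3 and for $\rho>1$

Let $k$ be large, let $N=2^k$, and let $s$ be an integer with $2k\le s=O(k)$.

*A colored tree.* Take the complete binary tree of depth $k$ and attach a path of $k$ edges to each of its $N$ leaves. Call the last edge and the last vertex of such a path *terminal*. Split the edges into three classes so that adjacent edges lie in different classes. Give each class its own palette of $16s$ colors, and color every edge independently and uniformly from its palette.

For a set $T$ of at most $2s$ colors, each edge has its color in $T$ with probability at most $1/8$. The tree has at most $4^k$ vertices. By the Catalan bound, at most $4^{h+1}$ subtrees with $h$ edges have a given top vertex. The probability that some such subtree has all its colors in some such $T$ is therefore at most
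$$2^{48s}\,4^k\,4^{h+1}\,8^{-h}.$$
This equals $1/2$ for $h=48s+2k+3=O(k)$.

We can thus fix a coloring in which, for every $T$, each component of the $T$-colored forest has fewer than $h$ edges. Suppose that such a component contains the root or at least two terminal edges. Then it contains the entire attached path of each of its terminal edges. Every component therefore has at most $L=\lceil h/k\rceil=O(1)$ terminal edges.

*The operator.* Choose unit vectors $e_0,g_1,\dots,g_{3N}\in\mathbb R^D$ with $g_l\perp e_0$ and $|\langle g_l,g_{l'}\rangle|\le1/(4L)$ for $l\ne l'$. Random sign vectors show that $D=O(k)$ suffices. Define
$$\gamma_a^X=\frac1{\sqrt2}\begin{cases}e_0+g_{3a},&a\in X,\\ e_0+g_{3a-1},&a\notin X,\end{cases}\qquad\gamma_a^Y=\frac1{\sqrt2}\begin{cases}e_0-g_{3a},&a\in Y,\\ e_0-g_{3a-2},&a\notin Y.\end{cases}$$

Assume that $X\cap Y=\{a_*\}$. Any $2L$ or fewer of these vectors form a matrix with least singular value $\Omega(1)$. Indeed, by Geršgorin's theorem, the part of a linear combination orthogonal to $e_0$ controls all coefficients with $a\ne a_*$, as well as the difference of the two coefficients at $a_*$. The $e_0$-component then controls the sum of these two.

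Give each player a copy of the colored tree and identify the two roots. Each non-terminal edge $e$ carries a variable $x_e\in\mathbb C^D$. Terminal edge $a$ carries a scalar variable $c_e$, and we set $x_e=c_e\gamma_a^X$ in Alice's tree and $x_e=c_e\gamma_a^Y$ in Bob's. Block $i$ consists of the variables on edges of color $i$. For each non-terminal vertex $w$, define
$$(\Psi x)_w=\sum_{e\text{ child edge of }w}x_e-x_{\text{parent edge of }w},$$
omitting the last term at the root. The output at the root is the shared component in Lemma 2.

Each edge enters at most two outputs and each output involves at most four edges, so $\|\Psi\|\le\sqrt8$. Edges of one color are non-adjacent, except possibly for one pair at the root. The singular values of $\Psi$ on each block thus lie in $[1,\sqrt3]$. If a color is unused, we give its block a unit-norm column orthogonal to all others.

*Condition (b).* Let $x$ be supported on $T$, with $|T|\le2s$. Consider one component of the $T$-colored part of the joined trees, and let $d$ be the restriction of $\Psi x$ to its non-terminal vertices. The component has $O(k)$ edges, of which at most $2L$ are terminal.

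The sum of the $d_w$ equals the sum of the $x_e$ over the terminal edges. Every terminal coefficient is therefore $O(\sqrt k\,\|d\|)$. Every other $x_e$ equals the sum of the terminal values below $e$ minus the sum of the $d_w$ below $e$, both taken within the component. Hence $\|x_e\|=O(\sqrt k\,\|d\|)$ as well.

Summing squares over the edges and the components gives
$$\|x\|=O(k)\,\|\Psi x\|.\tag{6}$$

*The solution.* Let $z_0$ equal $\sqrt2\,e_0$ at the root and zero elsewhere. Let $v$ carry $\gamma_{a_*}^X$ on all edges of Alice's path from the root to terminal $a_*$, and $\gamma_{a_*}^Y$ on all edges of Bob's. Then $\Psi v=z_0$.

The support of $v$ is the set of at most $2k$ colors on this path, and its non-zero blocks have norms in $[1,2\sqrt k]$. At most $L$ terminals give the same support, since they all lie in the root component for that set of colors.

*Proof of the lower bound in Theorem 3.* Take $s=2k$. Then $(\Psi,z_0)$ is an instance with $96k$ blocks and, by (6), restricted condition number $O(k)$. Lemma 2 gives cost at least $2^k/k^{O(1)}$. Choose $k=\lfloor c\min\{n,\kappa\}\rfloor$ for a sufficiently small constant $c>0$. ∎

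*Proof of the lower bound in Theorem 1 for $\rho>1$.* Take $s_0=\lceil2k/(\rho-1)\rceil$ and $s=s_0+2k$. Let $f_0,\dots,f_{s_0}$ be the unit vectors of a regular simplex, so that $\sum_jf_j=0$ and $\langle f_i,f_j\rangle=-1/s_0$ for $i\ne j$. Add $s_0$ new blocks $y_1,\dots,y_{s_0}$, each a copy of the entire domain of $\Psi$, and define
$$\Phi(x,y_1,\dots,y_{s_0})=\Big(x\otimes f_0+\sum_{j=1}^{s_0}y_j\otimes f_j,\ \ \frac{\Psi x}{2\sqrt{s_0}}\Big).$$

The singular values on every block lie in $[1,2]$. Two distinct color blocks satisfy $\|\varphi_i^H\varphi_j\|\le3/(4s_0)$, and every other pair of distinct blocks satisfies $\|\varphi_i^H\varphi_j\|\le1/s_0$. Hence $s\mu_{\mathscr H}\le s/s_0\le\rho$.

The choice $x=y_1=\dots=y_{s_0}=v$ is an $s$-sparse solution for $z=(0,z_0/(2\sqrt{s_0}))$, with $R=2\sqrt k$.

For a $2s$-sparse input, (6) bounds $\|x\|$ by $k^{O(1)}$ times the norm of the output. The first output equals $\sum_{j=1}^{s_0}(y_j-x)\otimes f_j$, and the Gram matrix of $f_1,\dots,f_{s_0}$ has least eigenvalue $1/s_0$. The $y_j$ thus obey a bound of the same form, and (b) holds with $\kappa=k^{O(1)}$.

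The first output splits into a part depending only on Alice's variables and a part depending only on Bob's. Lemma 2 therefore applies with the same $D=O(k)$. The number of blocks is $n=48s+s_0=\Theta(k)$, so the cost is at least $2^k/k^{O(1)}=2^{\Omega(n)}$. ∎
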